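# When Inductive Agents Find the Threshold: The Mean, the Median and Undecidability in the El Farol Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Casti conjectured that mean attendance in Arthur's El Farol model converges to the threshold of 60, and Zambrano conjectured that the median does. I study both questions for arbitrary finite pools of history-dependent predictors that include the constants 0 and 100, when past errors are undiscounted or discounting vanishes. If at least 60 of the 100 agents choose among weighted averages of a common pool by squared error, the mean tends to 60. If they choose among integer-valued monotone combinations by absolute error, the bar is crowded half of the time, so that 60 is a median. If agents choose among weighted averages by absolute error, or from the pool alone by either measure, both questions are undecidable, even for pools of 34 truncated linear autoregressions. The result for the mean extends to all congestion networks with strictly increasing Lipschitz costs, provided that every agent measures forecast errors by a deadweight-loss triangle.

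## 1. Introduction

This paper asks when boundedly rational forecasters bring the use of a congested resource into line with its capacity. In the El Farol problem of Arthur (1994), each of 100 agents consults her most accurate predictor and goes to a bar if it forecasts fewer than 60 customers. In simulations attendance never settles, yet its average is close to 60. Casti (1996) asked whether this is a theorem. Zambrano (2004) reported that Arthur's code measures accuracy by *absolute* error, and argued that the median is the statistic to look at.

I show that the answer depends on how errors are measured and on how predictors may be combined. Take any finite pool of predictors, with any memory, that includes the constants 0 and 100 and is common to the agents. Let past errors be undiscounted, or let the discount factor tend to one. The results are as follows.

| | Pool alone | Weighted averages | Monotone combinations |
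|---|---|---|---|
| **Squared error** | undecidable | the mean is 60 | the mean is 60 |
| **Absolute error** | undecidable | undecidable | 60 is a median (integer forecasts) |

Three features of this classification deserve attention. The first is the generality of the positive entries. The predictors need not be linear, random, unbiased or correctly specified. Starting conditions and tie-breaking are arbitrary, and 40 of the agents may behave in any way at all.

The second is that the mechanism is not special to one bar. With a suitable measure of error, the same argument takes average traffic to Wardrop equilibrium in any network with strictly increasing Lipschitz costs.

The third concerns the limits of analysis. In the remaining cases no algorithm can tell, from the pool and the starting conditions, whether the conjectures hold. In the middle column, squaring Arthur's error term turns an undecidable question into one whose answer is always yes.

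Section 2 sets out the model and gives a counterexample to the main conclusion of Zambrano (2004). Section 3 contains the positive results and Section 4 the undecidability theorem. Section 5 discusses earlier work, and Section 6 concludes.

## 2. The El Farol Problem

### 2.1. The Model

Let $y_t$ be attendance in week $t$, and call the week *crowded* if $y_t\ge 60$. The history is $h_t=(y_{t-1},\dots,y_{t-d})\in D=\{0,\dots,100\}^d$. A *predictor* is a map $s:D\to[0,100]$. Given a loss $\ell$ and a discount factor $\lambda\in(0,1]$, its score is

$$V_t(s)=\lambda V_{t-1}(s)+\ell(s(h_t),y_t),\qquad V_0=0.$$

Arthur's measure of accuracy is $(1-\lambda)V_t$, with $\ell(c,y)=|c-y|$ and $\lambda<1$.

A *pool* is a finite set $S$ of predictors containing the constants 0 and 100. Agents choose from a *repertoire* $\mathcal R$, which will usually be one of the following:

- the pool $S$ itself;
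- the set $\operatorname{co}S$ of weighted averages of its members;
- the set $\operatorname{mon}S$ of predictors that are nondecreasing functions of the vector of pool forecasts $(s(h))_{s\in S}$.

An agent is *inductive* if in each week she selects an active predictor $s\in\mathcal R$ with

$$V_{t-1}(s)\le \min_{\mathcal R}V_{t-1}+b,$$

and attends exactly when $s(h_t)<60$. Here $b\ge0$ is a fixed tolerance. I write $\varepsilon=(1-\lambda)b$ for the tolerance in Arthur's units.

The tolerance allows agents to differ. It covers bounded private initial scores. When $\lambda<1$ it also covers private finite lists: if the loss is $G$-Lipschitz and a list comes uniformly within $\eta$ of every member of $\mathcal R$, then using the best predictor on the list is inductive with $\varepsilon=G\eta$. In particular, if the lists are drawn at random with full support on a compact repertoire, $\varepsilon$ tends to zero almost surely as they grow.

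### 2.2. The Conjectures

Write $\langle x_t\rangle_T=\frac1T\sum_{t\le T}x_t$. Let $\bar y_T=\langle y_t\rangle_T$, and let $\pi_T$ be the fraction of crowded weeks up to $T$. I keep Zambrano's numbering.

> *Conjecture 1.* $\bar y_T\to60$.
>
> *Conjecture 1′.* The number 60 is a median of every limit point of the empirical distribution of attendance.

The second statement is the median clause of his conjecture, worded to allow for non-unique medians. It follows from $\pi_T\to\frac12$, and is equivalent to this when attendance is always 0 or 100.

With discounting, I say that $\bar y_T$ tends to 60 *in the patient limit* if $\lim_{\lambda\uparrow1}\limsup_T|\bar y_T-60|=0$. The patient version of Conjecture 1′ is the corresponding statement for $\pi_T$ and $\frac12$.

### 2.3. An Example

Zambrano concludes from his Theorems 1–3 that the empirical distribution of attendance approaches the Nash equilibria of a prediction game. This does not hold in general.

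Give every agent the constants $0,1,\dots,100$, with absolute error and any $\lambda<1$. Let all of them break the initial tie in favor of 100. As long as attendance is 0 or 100, the score of the constant $c$ is $-cv_t$ plus a term free of $c$. Here $v_t=\lambda v_{t-1}\pm1$, with the plus sign in crowded weeks. Starting from $v_1=-1$, the sign of $v_t$ alternates, and attendance is $0,100,0,100,\dots$

The mean is 50 and the variance is 2,500. In a Nash equilibrium the choices are independent, so the variance is at most 25. An explanation of the number 60 therefore needs further assumptions and a different argument.

## 3. When Learning Leads to the Threshold

Suppose that at least 60 agents are inductive. If a week is crowded, one of them attended. If it is not, one of them stayed home. Hence in every week some inductive agent has a forecast $c_t$ with

$$c_t<60\le y_t\quad\text{or}\quad y_t<60\le c_t. \tag{1}$$

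This is all that I use about the way forecasts determine attendance.

### 3.1. The Mean

The following lemma also applies to vector-valued forecasts, with the Euclidean norm. The *dimension* of a repertoire is that of its linear span.

**LEMMA 1:** *Let $\mathcal R$ be compact and convex, of dimension at most $m$. Let $\ell(\cdot,y)$ be $G$-Lipschitz and $\kappa$-strongly convex for each $y$. Let $\hat s_t$ minimize $V_t$ on $\mathcal R$, and put $\hat c_t=\hat s_t(h_t)$. Let $\delta_t$ be the largest distance from $\hat c_t$ to an inductive agent's forecast in week $t$. Then*

$$\langle \ell(\hat c_t,y_t)\rangle_T\le\langle \ell(s(h_t),y_t)\rangle_T\quad\text{for all }T\text{ and all }s\in\mathcal R, \tag{2}$$

$$\limsup_T\,\langle\delta_t\rangle_T\le\Delta:=\frac{2Gm(1-\lambda)}{\kappa}+\sqrt{\frac{2m\varepsilon}{\kappa}}. \tag{3}$$

*Proof:* In the Appendix.

Notice that $\Delta=0$ when $\lambda=1$, and that $\Delta\to0$ as $\lambda\uparrow1$ and $\varepsilon\to0$.

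**THEOREM 1:** *Assume the hypotheses of Lemma 1. Suppose also that $\mathcal R$ contains the constants, that $\ell(\cdot,y)$ is minimized at $y$, and that at least 60 agents are inductive. Then:*

*(a) For every $s\in\mathcal R$, $\ \limsup_T\langle \ell(60,y_t)-\ell(s(h_t),y_t)\rangle_T\le G\Delta$.*

*(b) The forecasts $c^i_t$ of each inductive agent satisfy $\ \limsup_T\langle|c^i_t-60|\rangle_T\le2\Delta+\sqrt{2G\Delta/\kappa}$.*

*(c) With squared error,*

$$\limsup_T\,(\bar y_T-60)^2\le 200^2\,m(1-\lambda)+200\sqrt{m\varepsilon}.$$

*In particular, with squared error and repertoire $\operatorname{co}S$ or $\operatorname{mon}S$, Conjecture 1 holds for every pool $S$, both when $\lambda=1$ and in the patient limit with $\varepsilon\to0$.*

*Proof:* By (1), the number 60 lies between $c_t$ and the minimizer $y_t$. Strong convexity gives $\ell(c_t,y_t)\ge\ell(60,y_t)+\frac\kappa2(c_t-60)^2$. Also $\ell(c_t,y_t)\le\ell(\hat c_t,y_t)+G\delta_t$. Averaging and using (2), we obtain for all $s$ and $T$

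$$\langle \ell(60,y_t)-\ell(s(h_t),y_t)\rangle_T+\tfrac\kappa2\langle(c_t-60)^2\rangle_T\le G\langle\delta_t\rangle_T. \tag{4}$$

Together with (3), this proves (a). For (b), take $s\equiv60$ in (4) and use $|c_t^i-c_t|\le2\delta_t$. For (c), take $s\equiv\bar y_T$. The first term of (4) then equals $(\bar y_T-60)^2$, and we have $G=200$ and $\kappa=2$. ∎

The theorem also shows why a deterministic series can look like noise.

**COROLLARY 1:** *In Theorem 1(c), let $\lambda=1$. If $\mathcal R$ contains the predictors $y_{t-j}$ and $100-y_{t-j}$, then $\langle(y_t-60)(y_{t-j}-60)\rangle_T\to0$.*

*Proof:* Apply (a) to $60+\theta(s-60)$, divide by $\theta$, and let $\theta\downarrow0$. This gives $\limsup_T\langle(y_t-60)(s(h_t)-60)\rangle_T\le0$ for every $s\in\mathcal R$. Now use the two given predictors and $\bar y_T\to60$. ∎

The choice of loss matters. Let $\ell=|c-y|^p$ with $1<p\le2$, let $\lambda=1$, and let all 100 agents select the same predictor. Attendance is then 0 or 100. By (a), every limit point $\pi$ of $\pi_T$ makes 60 the minimizer of $\pi(100-c)^p+(1-\pi)c^p$. Hence

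$$\bar y_T\to\frac{100}{1+(2/3)^{p-1}},$$

which equals 60 only for $p=2$.

### 3.2. The Median

Absolute error is not strongly convex, so Lemma 1 does not apply to it. Its place is taken by an argument based on order. Let $n$ be the number of distinct vectors $(s(h))_{s\in S}$ as $h$ ranges over $D$.

**THEOREM 2:** *Let the error be absolute and the repertoire $\operatorname{mon}S$. Suppose that at least 60 agents are inductive and select integer-valued predictors. Then*

$$\limsup_T\left|\pi_T-\tfrac12\right|\le\tfrac12\sqrt{n(1-\lambda+2\varepsilon)}.$$

*Thus Conjecture 1′ holds for every pool, both when $\lambda=1$ and in the patient limit with $\varepsilon\to0$.*

*If moreover $\lambda=1$ and $S$ contains $y_{t-j}$ and $100-y_{t-j}$ for all $j\le d$, then each pattern of crowded and uncrowded weeks of length $k\le d+1$ has limiting frequency $2^{-k}$.*

*Proof:* In the Appendix, where it is also shown that an integer-valued best predictor always exists.

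### 3.3. Congestion Networks

Now let there be $N$ agents and $R$ resources. Agent $i$ has a finite set of routes $a\in\{0,1\}^R$, each with a private value $v_i(a)$. The load vector is $y=\frac1N\sum_i a_i$. Resource $e$ costs $p_e(y_e)$, where $p_e$ is strictly increasing and $M$-Lipschitz on $[0,1]$.

Predictors map the last $d$ load vectors to cost vectors in $\prod_e[p_e(0),p_e(1)]$. An agent with forecast $c$ chooses a route maximizing $v_i(a)-c\cdot a$.

A *Wardrop equilibrium* is a load $y^*=\frac1N\sum_i a_i^*$ in which each $a_i^*$ is a mixture of agent $i$'s best routes at the costs $c^*=p(y^*)$. One exists by Kakutani's theorem. I measure forecast errors by

$$\ell(c,y)=\sum_e\int_{p_e(y_e)}^{c_e}\bigl(p_e^{-1}(z)-y_e\bigr)\,dz. \tag{5}$$

Each term is the deadweight-loss triangle along the cost curve between the forecast and the outcome. For affine costs, (5) is a weighted squared error.

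**THEOREM 3:** *Let all agents be inductive for the loss (5), with a common compact convex repertoire that contains the constants and has dimension at most $m$. Define $\Delta$ by (3) with $G=\sqrt R$ and $\kappa=1/M$. Then*

$$\limsup_T\ell(c^*,\bar y_T)\le G\Delta,\qquad \limsup_T\langle|c_t^i-c^*|\rangle_T\le\Delta+\sqrt{2MG\Delta}\quad\text{for each }i.$$

*Hence $\bar y_T\to y^*$, both when $\lambda=1$ and in the patient limit with $\varepsilon\to0$.*

*Proof:* The gradient of (5) in $c$ is $p^{-1}(c)-y$, so Lemma 1 applies with the stated constants. Adding the inequalities that express agent $i$'s optimality at $c_t^i$ and at $c^*$ gives

$$(c_t^i-c^*)\cdot(a_{i,t}-a_i^*)\le0.$$

Replace $c_t^i$ by $\hat c_t$ and average over the agents. This yields $(\hat c_t-c^*)\cdot(y_t-y^*)\le G\delta_t$. The gradient of $\ell(\cdot,y_t)$ at $c^*$ is $y^*-y_t$, so

$$\ell(\hat c_t,y_t)\ge\ell(c^*,y_t)-G\delta_t+\frac{|\hat c_t-c^*|^2}{2M}.$$

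Apply (2) to the constant $c=p(\bar y_T)$. The difference $\ell(c^*,y)-\ell(c,y)$ is affine in $y$, and $\ell(c,\bar y_T)=0$. Therefore

$$\ell(c^*,\bar y_T)+\frac{\langle|\hat c_t-c^*|^2\rangle_T}{2M}\le G\langle\delta_t\rangle_T.$$

Both bounds follow from (3). Finally, $\ell(c^*,\cdot)$ is continuous and nonnegative, and it vanishes only at $y^*$. ∎

## 4. When No Algorithm Can Decide

A *truncated autoregression* is a predictor

$$s(h_t)=\min\Bigl\{100,\ \max\Bigl\{0,\ w_0+\sum_{j=1}^d w_jy_{t-j}\Bigr\}\Bigr\}$$

with rational coefficients. Constants, lags, moving averages and bounded trend rules all have this form.

A *two-counter machine* is a finite program acting on two nonnegative integers, both initially zero. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. No algorithm decides whether such a machine halts (Minsky 1967).

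In this section the members of the pool have initial scores $V_0$, and a weighted average inherits the average of these. All 100 agents use a predictor of lowest score, with ties going to the first listed member of the pool. Such agents are inductive in the sense of Section 2.

**THEOREM 4:** *Consider absolute error with repertoire $S$ or $\operatorname{co}S$, or squared error with repertoire $S$. From any two-counter machine one can compute a memory $d$, a pool of 34 predictors, an initial history and rational initial scores so as to obtain either of the following. In both cases attendance is always 0 or 100 for $\lambda$ sufficiently close or equal to 1.*

*(a) All the predictors are truncated autoregressions. If the machine runs forever, then $\bar y_T\to60$, both when $\lambda=1$ and in the patient limit. If it halts, there are $\zeta>0$ and $\lambda_0<1$ such that $\liminf_T\bar y_T\ge60+\zeta$ for all $\lambda\in[\lambda_0,1]$. The same can be arranged with 50 in place of 60, the threshold being unchanged.*

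*(b) The predictors are unrestricted and $\lambda=1$. Then $\bar y_T$ converges to 60 if the machine runs forever, and to 50 if it halts.*

*Consequently Conjectures 1 and 1′ are undecidable in these three cases, both when $\lambda=1$ and in the patient limit.*

*Proof:* In the Appendix.

The construction stores the counters in differences between scores, and the state of the program in recent attendance. The active predictor is wrong every week. Eight groups of predictors take turns at being wrong, which keeps each of them more accurate than any constant.

### 4.1. Remarks

First, Theorems 1 and 2 do not give Nash equilibrium. In Theorem 1(c) with $\lambda=1$, forecasts approach 60 on average, and no available predictor beats the constant 60. Yet if all agents select the same predictor, the bar is full in 60% of the weeks and empty in the rest.

Second, the bounds are informative only for patient agents with nearly best predictors. They do not account for the particular figures obtained in simulations with short lists and fast forgetting.

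Third, Theorem 4 is a worst-case statement. The gap $\zeta$ in part (a) can be very small, whereas part (b) rules out even coarse approximation of the limit. I do not settle decidability for a single fixed $\lambda<1$.

## 5. Related Literature

The closest work is Zambrano (2004). The link between absolute error and the median is his, as is the reading of Arthur's rule as weighted fictitious play. Theorem 2 proves the median property under an explicit condition on the repertoire, and Theorem 4 shows that some condition is needed.

Challet, Marsili, and Ottino (2004) observe that uniformly random predictors produce the right mean through the law of large numbers. They then use the replica method on a variant in which strategies are scored by payoff. The results here concern arbitrary pools, scored by accuracy along the actual history. Fogel, Chellapilla, and Angeline (1999) simulate evolving autoregressions and report a mean near 56. Shalizi and Albers (2002) argue that games of this kind are not chaotic. The apparent randomness in Corollary 1 and Theorem 2 involves only finitely many lags and is consistent with their view.

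Fourgeaud, Gouriéroux, and Pradel (1986) obtain convergence of least-squares learning with general regressors in a linear model. Theorems 1 and 3 are in that spirit, but allow discontinuous feedback of any strength, discounting, and disagreement among agents. Blum, Even-Dar, and Ligett (2010) show that drivers with no regret about their travel costs approach Wardrop equilibrium. My agents rank forecasts by accuracy alone, and they can regret their action in every week.

Several tools are borrowed. Inequality (2) is a discounted form of the "be the leader" lemma (Kalai and Vempala 2005). The determinant estimate behind (3) follows Lai and Wei (1982) and Hazan, Agarwal, and Kale (2007). The loss (5) is a proper scoring rule of the kind studied by Savage (1971). The proof of Theorem 2 combines the projection argument of Blackwell (1956) with standard properties of isotonic regression (Barlow and Brunk 1972).

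Andrade, Frongillo, and Piliouras (2022) prove that replicator dynamics are Turing complete in specially designed games. In Theorem 4 the game is Arthur's, and only the predictors and starting conditions vary. Wiring a circuit through distinct differences of positions is a known device, used for example by Fink (2012).

## 6. Conclusions

Patient inductive agents find the threshold when the combinations of predictors available to them suit their measure of error. Averaging suits squared error and fixes the mean. Monotone combination suits absolute error and fixes the median. In the other three cases considered here, the same agents can carry out an arbitrary computation, and no algorithm determines whether they find the threshold.

## Appendix

### Proof of Lemma 1

Let $V_t^*=\min_{\mathcal R}V_t$. Then $V_t^*\ge\lambda V_{t-1}^*+\ell(\hat c_t,y_t)$. Summing over $t$ gives, for any $s\in\mathcal R$,

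$$\sum_{t\le T}\ell(\hat c_t,y_t)\le V_T^*+(1-\lambda)\sum_{t<T}V_t^*\le V_T(s)+(1-\lambda)\sum_{t<T}V_t(s)=\sum_{t\le T}\ell(s(h_t),y_t).$$

This is (2).

For (3), identify predictors with coordinate vectors $w\in\mathbb R^m$, so that the forecast in week $t$ is $\Phi_tw$. The matrices $\Phi_t$ are bounded because there are finitely many histories. Fix $\eta>0$ and put

$$\Gamma_t=\sum_{\tau\le t}\lambda^{t-\tau}\Phi_\tau^\top\Phi_\tau,\qquad\Lambda_t=\Gamma_t+\eta I,\qquad g_t=\operatorname{tr}(\Phi_t\Lambda_t^{-1}\Phi_t^\top).$$

We have $\Phi_t^\top\Phi_t\preceq\Lambda_t-\lambda\Lambda_{t-1}$. Also, $\operatorname{tr}Z\ge m+\log\det Z$ for any $m\times m$ matrix $Z$ with positive eigenvalues. Hence

$$g_t\le m-\lambda\operatorname{tr}(\Lambda_t^{-1}\Lambda_{t-1})\le m(1-\lambda)+\lambda(\log\det\Lambda_t-\log\det\Lambda_{t-1}).$$

Since $\log\det\Lambda_T=O(\log T)$, it follows that $\limsup_T\langle g_t\rangle_T\le m(1-\lambda)$.

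Let $w$ be an active predictor attaining $\delta_t$, and let $u=w-\hat w_t$, where $\hat w_t$ represents $\hat s_t$. Strong convexity and the optimality of $\hat w_t$ on a convex set give the first inequality below. The definition of an inductive agent gives the second:

$$\tfrac\kappa2u^\top\Gamma_tu\le V_t(w)-V_t(\hat w_t)\le b+G\delta_t.$$

Let $C$ be the squared diameter of the repertoire in these coordinates. By Cauchy–Schwarz,

$$\delta_t^2\le g_t\,u^\top\Lambda_tu\le g_t\bigl(2(b+G\delta_t)/\kappa+\eta C\bigr).$$

Therefore $\delta_t\le2Gg_t/\kappa+\sqrt{g_t(2b/\kappa+\eta C)}$. Average over $t$, use the concavity of the square root, and let $T\to\infty$ and then $\eta\to0$. ∎

### Proof of Theorem 2

Let $\Xi$ be the set of the $n$ vectors of pool forecasts, ordered coordinatewise, and let $\xi_t$ be the vector in week $t$. Predictors are nondecreasing functions on $\Xi$. An *upper set* is a subset whose indicator is nondecreasing. For $v\in\mathbb R^\Xi$, write $v(E)=\sum_{\xi\in E}v(\xi)$.

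*Step 1: Separating the levels.* For $k=1,\dots,100$, let $\sigma_t^k$ be $1$ if $y_t\ge k$ and $-1$ otherwise. Put $v_t^k=\sum_{\tau\le t}\lambda^{t-\tau}\sigma_\tau^k\mathbf 1_{\{\xi_\tau\}}$. Since $|c-y|=\int_0^{100}|\mathbf 1_{c\ge z}-\mathbf 1_{y\ge z}|\,dz$,

$$V_t(s)=\text{constant}-\int_0^{100}v_t^{\lceil z\rceil}(\{s\ge z\})\,dz.$$

Let $E_k$ maximize $v_t^k$ over upper sets. Because $v_t^k\ge v_t^{k+1}$ pointwise,

$$v_t^k(E_{k+1}\setminus E_k)\ge v_t^{k+1}(E_{k+1})-v_t^{k+1}(E_{k+1}\cap E_k)\ge0.$$

So $E_k\cup E_{k+1}$ also maximizes $v_t^k$. Working down from $k=100$, we may take the sets $E_k$ to be nested. The integer-valued predictor $\sum_k\mathbf 1_{E_k}$ then maximizes the integrand at every level, and so it is a best predictor.

From now on drop the superscript when $k=60$. We have shown that if $s$ is integer-valued and within $b$ of the best score, then $E=\{s\ge60\}$ comes within $b$ of maximizing $v_t$ over upper sets.

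*Step 2: Projection.* Let $\mathcal K$ be the cone of nondecreasing real functions on $\Xi$, and let $\rho_t$ be the Euclidean projection of $v_t$ on $\mathcal K$. Then $v_t-\rho_t$ lies in the polar cone $\mathcal K^\circ$ and is orthogonal to $\rho_t$, and $|\rho_t|=\operatorname{dist}(v_t,\mathcal K^\circ)$.

It follows that $v_t(E)\le\rho_t(E)$ for all upper sets $E$. Equality holds for $E=\Xi$ and for $E=\{\rho_t>0\}$, because in these cases $\rho_t-\theta\mathbf 1_E\in\mathcal K$ for small $\theta>0$. So the set $E$ of Step 1 satisfies

$$\rho_t(E)\ge v_t(E)\ge\rho_t(\{\rho_t>0\})-b.$$

This forces $\rho_t\ge-b$ on $E$ and $\rho_t\le b$ off $E$. Applying this at date $t-1$ to the agent in (1), we obtain $\sigma_t\rho_{t-1}(\xi_t)\le b$.

*Step 3: The bound.* Since $\lambda(v_{t-1}-\rho_{t-1})\in\mathcal K^\circ$,

$$|\rho_t|^2\le|\lambda\rho_{t-1}+\sigma_t\mathbf 1_{\{\xi_t\}}|^2\le\lambda|\rho_{t-1}|^2+2b+1.$$

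Thus $|\rho_t|^2\le(2b+1)\min\{t,(1-\lambda)^{-1}\}$. The stated bound now follows from $|v_t(\Xi)|\le\sqrt n\,|\rho_t|$ and the identity

$$T(2\pi_T-1)=v_T(\Xi)+(1-\lambda)\sum_{t<T}v_t(\Xi).$$

Under the additional hypotheses, distinct histories give incomparable points of $\Xi$. Then $\mathcal K=\mathbb R^\Xi$, so $v_T=\rho_T=O(\sqrt T)$. Each history is therefore followed equally often by crowded and uncrowded weeks, up to $O(\sqrt T)$. The same is true of each pattern of length at most $d$, and induction on the length finishes the proof. ∎

### Proof of Theorem 4

Along the path to be constructed, every member of the pool forecasts 0 or 100. Put $z_t=y_t/100$. Say that a predictor *proposes* $z_t=1$ if it forecasts 0, and proposes $z_t=0$ if it forecasts 100. Measure scores in units of the loss from an error of 100.

Under either loss the dynamics are then as follows: *the proposal of the predictor with the lowest score is carried out, and exactly the predictors that made this proposal are charged one unit.* With absolute error, the score of an average is the average of the scores, so allowing $\operatorname{co}S$ changes nothing. Steps 1–6 prove part (a).

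*Step 1: A calendar.* Let $\beta$ be the 10-periodic binary sequence whose zeros are the residues $0,1,2,4$. For the version with mean 50, take the residues $0,1,2,3,5$ instead.

Neither $1+x+x^2+x^4$ nor $1+x+x^2+x^3+x^5$ vanishes at a tenth root of unity. Hence no Fourier coefficient of $\beta$ vanishes, and its shifts span all 10-periodic sequences.

Divide time into blocks of $P$ weeks, where $P$ is a large multiple of 10, and set $d=P$. In each block, the weeks at offsets $a_1<\dots<a_r$ are *special*, and the others are *ordinary*. Each $a_k$ is either $10\cdot4^k$ or $10\cdot4^k+9$. The number $r$ and these choices are fixed in Step 4 and do not depend on $P$. For $P>3a_r$, division by 40 and expansion in base 4 show that

$$\text{a sum of two, or of three, offsets modulo }P\text{ determines its terms.} \tag{6}$$

The first four offsets have residue 0 and are called *markers*. A sequence is *admissible* if $z_t=\beta(t)$ in ordinary weeks and $z_t=1$ at markers.

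*Step 2: Autoregressions can follow the calendar.* Prescribe a 10-periodic proposal for ordinary weeks. For each offset $a_k$, prescribe a proposal that is a linear threshold function of the latest outcomes at the other offsets. I claim that, for all large $P$, one truncated autoregression makes these proposals after every admissible history.

Put $e_t=z_t-\beta(t)$. Represent the rule at $a_k$ by a rational form $\theta_k+\sum_{l\ne k}w_{kl}e^{(l)}$, where $e^{(l)}$ is the latest value of $e$ at offset $a_l$. Scale it to be at least 1 when the proposal is 1, and at most $-1$ otherwise.

Let $\gamma(t)$ be $3K$ or $-3K$ according as the periodic proposal is 1 or 0. For each $k$, choose three markers $l\ne k$ and add $(\theta_k-\gamma(a_k))/3$ to each of the corresponding weights. Call the resulting weights $w'_{kl}$. Choose $K\ge5$ so large that all $|w'_{kl}|\le1.4K$. Define

$$F_t=\gamma(t)+\sum_{k\ne l}w'_{kl}\,e_{t-j(k,l)},$$

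where $j(k,l)\in\{1,\dots,P-1\}$ is congruent to $a_k-a_l$ modulo $P$. The term $(k,l)$ can be nonzero only if $t+a_l\equiv a_k+a_q$ for some $q$. There are two cases.

- If $t\equiv a_i$, then (6) forces $k=i$ and $q=l$. Since $e=1$ at markers, $F_t$ equals the prescribed form.
- If $t$ is ordinary, then $l\notin\{k,q\}$. Two solutions satisfy $a_k+a_q+a_{l'}\equiv a_{k'}+a_{q'}+a_l$, so (6) gives $l=l'$ and $\{k,q\}=\{k',q'\}$. At most two terms are nonzero. Hence $F_t$ has the sign of $\gamma(t)$, and $|F_t|\ge0.2K\ge1$.

Now $F_t=\sum w'_{kl}z_{t-j(k,l)}+\psi(t)$, where $\psi$ is 10-periodic and does not depend on $P$. By Step 1 there are rational 10-periodic coefficients $\alpha_j$, also independent of $P$, with

$$\psi(t)=\frac{10}P\sum_{j=1}^P\alpha_j\,\beta(t-j).$$

Replacing $\beta(t-j)$ by $z_{t-j}$ changes this expression by at most $10r\max_j|\alpha_j|/P$, which is below $\frac12$ for large $P$. We obtain a linear function $\tilde F_t$ of the last $P$ attendances that has the required sign and satisfies $|\tilde F_t|\ge\frac12$. The truncation of $50-100\tilde F_t$ proves the claim.

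*Step 3: The pool.* Besides the two constants, the pool has 32 *working* predictors $(j,i)$. Each has a team $j\in\{1,2,A,B\}$, listed in that order, and an index $i\in\{1,\dots,8\}$. Their proposals are these:

- In a week of residue $i\in\{1,\dots,8\}$, those with index $i$ propose $\beta(t)$, and the rest propose the opposite.
- In ordinary weeks of residue 0 or 9, all propose $\beta(t)$.
- In special weeks, the proposal depends only on the team.

Suppose for now that no constant ever has the lowest score; Step 6 verifies this. The score of $(j,i)$ can be written $X_j+Y_i$, where $Y_i$ collects the charges at residues $1,\dots,8$. Start with $Y_i=i/10$, $X_A=0$ and $X_1=X_2=X_B=\frac12$.

Before a week of residue $i$ we have, with indices read cyclically,

$$Y_i<Y_{i+1}<\dots<Y_{i-1}<Y_i+1.$$

Indeed, this holds initially, it is preserved by discounting, and charging index $i$ rotates it by one place. So the active predictor has index $i$, and every ordinary week has $z_t=\beta(t)$.

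*Step 4: Operations on the scores.* Put $x_j=X_j-X_A$. Suppose that $x_B\in(0,1)$, $x_j>-1$ and $x_k>0$, where $\{j,k\}=\{1,2\}$. Discounting preserves these conditions. I use two operations.

- *Operation $D_j$* takes one special week, in which team $j$ proposes 1 and the others propose 0. If $x_j>0$, then team $A$ leads, the outcome is 0, and $x_j$ becomes $\lambda x_j-1>-1$. If $x_j\le0$, then team $j$ leads, the outcome is 1, and $x_j$ becomes $\lambda x_j+1\in(0,1]$. Call the second case a *hit*.
- *Operation $I_j$* takes two special weeks. In the first, only $B$ proposes 1. It does not lead, so all the other teams are charged and $x_B$ moves into $(-1,0)$. In the second, only $B$ and $j$ propose 1. One of them leads, since $x_B<0<x_k$, so both are charged. Then $x_B$ is back in $(0,1)$, while $x_j$ gains one unit and is positive.

Apart from discounting, neither operation changes $x_k$.

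Any finite automaton can direct these operations, one per block, while observing the hits. To see this, note that in a special week all teams may propose the same constant, copy, negation or conjunction of the latest outcomes at other offsets. These are threshold functions, and such a week affects score differences only through discounting. Arrange the special weeks of a block in the following order:

1. The four markers.
2. A Boolean circuit. It reads the state and the hit recorded in the preceding block, and computes the new state and the commands.
3. Three operation weeks, one for $D$ and two for $I$. Each team proposes a command bit computed for it, and all propose 0 in an unused week.
4. Weeks that record the new state.
5. One *signal* week, whose outcome the automaton chooses.
6. One *echo* for each earlier special week except the signal. Its outcome is the negation of that week's outcome.

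The echoes have residue 9, where $\beta=1$. All other special weeks have residue 0, where $\beta=0$. Each echo therefore cancels the deviation of its source from $\beta$. A block contains exactly $0.6P$ crowded weeks ($0.5P$ in the second version), plus one if the signal is on. The initial history is an admissible block that records the starting state.

*Step 5: The program.* The automaton uses two routines.

- To *increment* counter $j$, apply $I_j$ three times.
- To *test* counter $j$, apply $D_j$ until there is a hit, but at most four times. If there is no hit, apply $I_j$ once. Report "zero" exactly when a hit occurs in the first three attempts.

Each routine ends with $x_j>0$, so the conditions of Step 4 always hold. The automaton runs the given machine with these routines. If the machine halts, the automaton turns the signal on for one block, tests each counter in turn until it reports zero, and restarts the machine. Every run thus begins with $x_1,x_2\in(0,1]$.

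Fix $H$. For $\lambda$ sufficiently close or equal to 1, the first $H$ routines after any start act like true counters. Indeed, they occupy $O(H)$ blocks, during which $|x_j|=O(H)$. The total change in $x_j$ due to discounting is $O((1-\lambda)PH^2)$, which we may take to be below $\frac14$. I claim that, between routines, $x_j$ lies within this accumulated error of $[3n_j,3n_j+1]$, where $n_j$ is the true value of the counter.

- An increment clearly preserves this property.
- If $n_j=0$, a test has a hit by the third attempt and leaves $x_j\in(0,1]$.
- If $n_j\ge1$, the first three attempts have no hit. A hit at the fourth is possible only when $n_j=1$, and it leaves $x_j\in(0,1]$. Otherwise the net change is $-3$.

Suppose that the machine runs forever. For $\lambda=1$ there is no signal. For any $H$ and all $\lambda$ near 1, signals are at least $H$ blocks apart, so

$$60\le\liminf_T\bar y_T\le\limsup_T\bar y_T\le60+\frac{100}{PH}.$$

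Suppose instead that the machine halts, and let $H$ be the number of routines needed to run it and empty the counters. For $\lambda$ near or equal to 1 there is a signal at least every $5H+1$ blocks. So we may take $\zeta=100/(P(5H+1))$. The version with mean 50 is identical.

*Step 6: The constants never lead.* In each block a working predictor is charged at most $0.3P$ times, and each constant at least $0.4P-1$ times. Take $P\ge30$, and take $\lambda$ with $2P(1-\lambda^P)\le1$.

Suppose that each constant begins a block at least $2P$ above the score of $(A,1)$. Within the block the difference stays at least $2P\lambda^P-P>0$, so the block unfolds as described. The constant's discounted excess charge over the block is at least $0.1P-1-P(1-\lambda^P)\ge1$. The difference therefore ends at no less than $2P\lambda^P+1\ge2P$. Giving both constants the initial score $2P+1$ completes the proof of (a). All choices made above are computable from the machine.

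*Step 7: Part (b).* Use the first version of $\beta$ and take $\lambda=1$. Give the signal an echo as well. When the machine halts, let the automaton keep the signal on forever. In weeks of residue 3, replace the scheduled outcome $\beta(t)=1$ by the negation of the latest signal.

Steps 3–6 apply as before. The mean is 60 if the machine runs forever and 50 if it halts.

It remains to check that the proposals are functions of the last $P$ outcomes. It suffices that these outcomes determine $t$ modulo $P$. Outside $r$ special weeks they follow the pattern $000{*}011111$, where $*$ is arbitrary. This pattern conflicts with each of its nontrivial cyclic shifts, so $t$ is determined modulo 10 when $P>20r$.

If two readings of the same outcomes differed by a nonzero shift modulo $P$, that shift would therefore carry all four markers to special offsets. By (6), a nonzero shift can do this for at most one offset. ∎

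## References

ANDRADE, G. P., R. FRONGILLO, and G. PILIOURAS (2022) No-regret learning in games is Turing complete, arXiv:2202.11871.

ARTHUR, W. B. (1994) Inductive reasoning and bounded rationality, *American Economic Review* **84**(2), 406–411.

BARLOW, R. E., and H. D. BRUNK (1972) The isotonic regression problem and its dual, *Journal of the American Statistical Association* **67**, 140–147.

BLACKWELL, D. (1956) An analog of the minimax theorem for vector payoffs, *Pacific Journal of Mathematics* **6**, 1–8.

BLUM, A., E. EVEN-DAR, and K. LIGETT (2010) Routing without regret, *Theory of Computing* **6**, 179–199.

CASTI, J. (1996) Seeing the light at El Farol, *Complexity* **1**, 7–10.

CHALLET, D., M. MARSILI, and G. OTTINO (2004) Shedding light on El Farol, *Physica A* **332**, 469–482.

FINK, A. (2012) Lattice games without rational strategies, *Journal of Combinatorial Theory, Series A* **119**, 450–459.

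FOGEL, D. B., K. CHELLAPILLA, and P. J. ANGELINE (1999) Inductive reasoning and bounded rationality reconsidered, *IEEE Transactions on Evolutionary Computation* **3**, 142–146.

FOURGEAUD, C., C. GOURIÉROUX, and J. PRADEL (1986) Learning procedures and convergence to rationality, *Econometrica* **54**, 845–868.

HAZAN, E., A. AGARWAL, and S. KALE (2007) Logarithmic regret algorithms for online convex optimization, *Machine Learning* **69**, 169–192.

KALAI, A., and S. VEMPALA (2005) Efficient algorithms for online decision problems, *Journal of Computer and System Sciences* **71**, 291–307.

LAI, T. L., and C. Z. WEI (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Annals of Statistics* **10**, 154–166.

MINSKY, M. (1967) *Computation: Finite and Infinite Machines*. Englewood Cliffs, NJ: Prentice-Hall.

SAVAGE, L. J. (1971) Elicitation of personal probabilities and expectations, *Journal of the American Statistical Association* **66**, 783–801.

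SHALIZI, C. R., and D. J. ALBERS (2002) Symbolic dynamics for discrete adaptive games, arXiv:cond-mat/0207407.

ZAMBRANO, E. (2004) The interplay between analytics and computation in the study of congestion externalities: The case of the El Farol problem, *Journal of Public Economic Theory* **6**, 375–395.
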